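\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hb}{\widehat\beta_N}

\title[Exact recovery and efficient estimation under singular repulsion]{Exact recovery and efficient estimation of the interaction parameter for particle systems with singular repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

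\begin{document}

\begin{abstract}
We consider $N$ particles on the line with singular repulsion of unknown strength $\beta$ and noise variance $\varepsilon_N$, observed continuously over a fixed time interval. Amorino, Ma{\l}ecki and Shevchenko recently constructed an estimator of $\beta$ with rate $\sqrt{N/\varepsilon_N}$. We improve on it with a likelihood estimator stopped at the first collision. Under their assumptions, this estimator equals $\beta$ exactly, with probability tending to one, whenever $N\varepsilon_N$ is at least of order $\log N$. For regular coefficients, exact recovery extends down to an explicit noise threshold of order $1/N$. Below the threshold we prove local asymptotic normality, compute the Fisher information, and show that the estimator is efficient, without any assumption on the mean-field limits. The information contains a microscopic term which the earlier estimator misses. For Dyson systems at the threshold, the optimal rate is $N^2$ and the limit is a multiple of a chi-square variable.
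\end{abstract}

\maketitle

\section{Introduction}

Since the work of Dyson \cite{Dys}, the eigenvalues of matrix-valued diffusions have been described as particles which repel each other with a force inversely proportional to their distance. A general model of this kind is
\begin{equation}\label{eq:sde}
dX_t^{i,N}=\sqrt{\varepsilon_N}\,\sigma(X_t^{i,N})\,dB_t^i+b(X_t^{i,N})\,dt+\beta g_i(X_t^N)\,dt,
\qquad
g_i(x):=\frac1N\sum_{j\ne i}\frac{H(x_i,x_j)}{x_i-x_j},
\end{equation}
where $B^1,\dots,B^N$ are independent Brownian motions and $H$ is symmetric and positive. The state space is the closure of $W_N:=\{x\in\R^N:x_1<\dots<x_N\}$. We estimate $\beta>0$ from one path $(X^N_t)_{t\le T}$, with $T$ fixed and $N\to\infty$. All other coefficients are known.

For regular interactions, likelihood inference in this regime goes back to Kasonga \cite{Kas}, and local asymptotic normality was proved by Della Maestra and Hoffmann \cite{DH}. For \eqref{eq:sde}, the best result known to us is due to Amorino, Ma{\l}ecki and Shevchenko \cite[Theorem~1]{AMS}. Their estimator $\hb^{\,c}$ uses the increments of the second empirical moment, in which the singular terms cancel. They prove that it is consistent and that
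\begin{equation}\label{eq:AMS}
r_N(\hb^{\,c}-\beta)\Longrightarrow\mathcal N(0,J_\infty^{-1}),\qquad r_N:=\sqrt{N/\varepsilon_N},
\end{equation}
provided all subsequential mean-field limits $\mu$ give the same deterministic value to
\begin{equation}\label{eq:J}
J_\infty=\int_0^T\frac{\bigl(\frac12\iint H\,d\mu_t\,d\mu_t\bigr)^2}{\int x^2\sigma^2(x)\,\mu_t(dx)}\,dt .
\end{equation}
This is their common-information condition. They do not give a lower bound.

We show that \eqref{eq:AMS} can be improved both in rate and in variance. A single estimator $\hb$, whose rate is never worse than $r_N$, has the following properties.
\begin{itemize}[leftmargin=2em]
\item When the noise exceeds a threshold of order $1/N$, we have $\PP(\hb=\beta)\to1$. Under the hypotheses of \cite[Theorem~1]{AMS}, this covers all scalings $\varepsilon_N=N^{-\alpha}$ with $0\le\alpha<1$, for which the error in \eqref{eq:AMS} has order $N^{-(1+\alpha)/2}$.
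\item Below the threshold, for regular coefficients and initial data, the model is locally asymptotically normal and $\hb$ is efficient. No common-information condition is needed. The Fisher information is explicit, and it is strictly larger than $J_\infty$ whenever $N\varepsilon_N$ has a positive limit.
\item At the threshold, for Dyson systems, $\hb$ converges at the optimal rate $N^2$, whereas $r_N=N$.
\end{itemize}

These regimes have one-dimensional precedents. For the square-root diffusion, it is known that a visit to zero reveals the dimension parameter, and that the long-time limit of its likelihood estimator at the Feller boundary involves a Brownian hitting time; see Overbeck \cite{Ove} and Ben Alaya and Kebaier \cite{BK}. The collision threshold for fixed $N$ and constant coefficients is also classical \cite{RS,CL,Dem}. Our contribution is the analysis on a fixed time interval as $N\to\infty$, including variable coefficients.

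\subsection{Motivation and main idea}

For $x\in W_N$, write $x_{ij}:=x_i-x_j$ and
\begin{equation}\label{eq:energy}
\Sigma(x):=\frac1{N^2}\sum_{i<j}\log|x_{ij}|,\qquad \cE(x):=\frac1{N^3}\sum_{i\ne j}\frac1{x_{ij}^2}.
\end{equation}
Consider Dyson Brownian motion, where $\sigma\equiv1$, $b\equiv0$ and $H\equiv\frac12$. If no collision occurs, the observed information is $\frac14r_N^2\int_0^T\cE(X_t^N)\,dt$, and It\^o's formula turns the likelihood estimator into
\[
N\varepsilon_N+2\,\frac{\Sigma(X_T^N)-\Sigma(X_0^N)}{\int_0^T\cE(X^N_t)\,dt}.
\]
Close encounters of particles therefore carry information. If a collision occurs, the information diverges as it is approached, and the estimation error tends to zero. To prove exact recovery we must show that a collision occurs with high probability. We do this with a supermartingale built from a weighted minimal gap.

In the absence of collisions, the difficulty is that $\cE$ depends on gaps of order $1/N$ and is not a continuous function of the empirical measure. We avoid any description of the local statistics. Instead, we derive two linear relations between weighted sums of squared forces and weighted sums of inverse squared distances. One is algebraic. The other comes from It\^o's formula for the short-range part of $\Sigma$. Together they determine the limit of the information.

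\subsection{Outline}

Section~\ref{s:results} contains the assumptions and the theorems, and Section~\ref{s:examples} specializes them to Dyson systems. Sections~\ref{s:exact}, \ref{s:efficient} and~\ref{s:critical} give the proofs for the three regimes.

\section{Assumptions and main results}\label{s:results}

\subsection{Assumptions}

Put $a:=\sigma^2$, $\bar H(x):=H(x,x)$, $\lambda_N:=N\varepsilon_N$ and $\mu_t^N:=N^{-1}\sum_i\delta_{X_t^{i,N}}$. The gaps of a configuration are $Z_k:=x_{k+1}-x_k$. For a family $f=(f_i)_{i\le N}$ we write $\av f:=N^{-1}\sum_if_i$, and a function $\phi$ on $\R$ stands in such averages for the family $(\phi(x_i))_i$. In time integrals, functions of the configuration are evaluated along $X^N$. Quadratic variations are denoted by $[\,\cdot\,]$, and the constants $c,C>0$ do not depend on $N$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The deterministic sequence $\varepsilon_N\in(0,1]$ converges, and $\lambda_N\to\lambda\in[0,\infty]$.
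\item\label{A2} The functions $b,\sigma,H$ are continuous, $H$ is symmetric, and
\[
a(x)+b(x)^2\le C(1+x^2),\qquad 0<H(x,y)\le C(1+|x|)(1+|y|).
\]
\item\label{A3} The drift $b$ is Lipschitz. The functions $a$ and $H$ are bounded and bounded away from zero, $a$ is uniformly continuous, and $H$ has a bounded, uniformly continuous gradient.
\end{enumerate}

We call a family of random variables $e_{N,\eta}$ \emph{negligible} if
$\lim_{\eta\downarrow0}\limsup_{N}\PP(|e_{N,\eta}|>\delta)=0$ for every $\delta>0$. Set
\[
L_\eta(z):=\frac12\log\Bigl(1+\frac{\eta^2}{z^2}\Bigr),\qquad \Lambda_\eta(x):=\frac1{N^2}\sum_{i\ne j}L_\eta(x_{ij}).
\]
The conditions on the initial configuration are the following.
\begin{enumerate}[label=(I\arabic*)]
\item\label{I1} The measures $\mu_0^N$ converge weakly in probability to a deterministic $\mu_0$, and $\sup_N\EE\int x^8\,d\mu_0^N<\infty$.
\item\label{I2} Almost surely $X_0^N\in W_N$, and $\Lambda_\eta(X_0^N)$ is negligible.
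\end{enumerate}

Conditions \ref{A1}, \ref{A2} and \ref{I1} are assumed throughout. They are among the hypotheses of \cite[Theorem~1]{AMS}, apart from the convergence of $\lambda_N$, which can always be arranged along subsequences. Conditions \ref{A3} and \ref{I2} are not needed for exact recovery. By dominated convergence, \ref{I2} holds for an ordered i.i.d.\ sample from any law with $\iint|\log|x-y||\,d\mu_0\,d\mu_0<\infty$. By Lemma~\ref{l:algebra} below, it also holds if all initial gaps are at least $c/N$, as for the quantiles of a bounded density.

By a solution we mean a global continuous weak solution of \eqref{eq:sde} in $\overline W_N$ for which each term $H(X^{i,N},X^{j,N})/|X^{i,N}-X^{j,N}|$ is locally integrable in time. Such solutions exist by \cite[Theorems~1 and~5]{Mal}, and their collision times form a Lebesgue-null set. By \cite[Lemma~2]{AMS}, they satisfy
\begin{equation}\label{eq:moments}
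\sup_N\EE\sup_{t\le T'}\int x^8\,\mu_t^N(dx)<\infty\qquad\text{for every }T'<\infty.
\end{equation}

\subsection{The estimator and exact recovery}

Let $\theta_N:=0$ if $X_0^N\in W_N$. Otherwise let
\[
\theta_N:=\inf\{t\ge0:\min_kZ_k(t)\ge T/N-t\}.
\]
Since each $1/Z_k$ is integrable in time, $\theta_N<T/N$, and hence $X^N_{\theta_N}\in W_N$. Let $\tau_N$ be the first collision time after $\theta_N$. With $a_N:=\max\{a,1/N\}$, define for $\theta_N\le t<\tau_N$
\[
I_N(t):=r_N^2\int_{\theta_N}^t\av{g^2/a_N}\,ds,\qquad
S_N(t):=\frac1{\varepsilon_N}\sum_{i=1}^N\int_{\theta_N}^t\frac{g_i(X_s^N)}{a_N(X_s^{i,N})}\bigl(dX_s^{i,N}-b(X_s^{i,N})\,ds\bigr).
\]
The integrands are continuous, so $S_N$ has a pathwise version which does not depend on $\beta$ \cite{Kar}. Our estimator is
\begin{equation}\label{eq:estimator}
\hb:=\lim_{t\uparrow\tau_N\wedge T}\frac{S_N(t)}{I_N(t)}.
\end{equation}

\begin{thm}[Exact recovery]\label{t:exact}
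Assume \ref{A1}, \ref{A2} and \ref{I1}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The limit \eqref{eq:estimator} exists almost surely and equals $\beta$ on $\{\tau_N\le T\}$. The sequence $r_N(\hb-\beta)$ is tight.
\item Let $t_0\in[0,T)$ be such that $\mu_{t_0}^N$ converges in probability to a deterministic measure $\mu_{t_0}$; the choice $t_0=0$ is always allowed. Suppose that some $x_0\in\operatorname{supp}\mu_{t_0}$ satisfies
\begin{equation}\label{eq:collide}
a(x_0)>0,\qquad 2\beta\bar H(x_0)<\lambda\,a(x_0),
\end{equation}
and that the modulus of continuity $\omega$ of $H$ on $[x_0-1,x_0+1]^2$ satisfies
\begin{equation}\label{eq:modulus}
\omega(1/N)\log N=o(\lambda_N).
\end{equation}
Then $\PP(\hb=\beta)\to1$.
\end{enumerate}
\end{thm}

Since \eqref{eq:collide} forces $\lambda>0$, condition \eqref{eq:modulus} holds for every locally H\"older kernel. It holds for every continuous kernel if $\lambda_N\ge c\log N$. Taking $t_0=0$ gives the following.

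\begin{corollary}\label{c:exact}
Assume \ref{A1}, \ref{A2}, \ref{I1} and $\mu_0(\sigma\ne0)>0$. If $\liminf_NN\varepsilon_N/\log N>0$, then $\PP(\hb=\beta)\to1$.
\end{corollary}

The condition on $\mu_0$ follows from the hypothesis $\int x^2\sigma^2\,d\mu_0>0$ of \cite[Theorem~1]{AMS}. For these noise levels, the corollary therefore applies to every system covered by that theorem.

\subsection{Efficiency in the non-colliding regime}

For regular coefficients and vanishing noise there is only one mean-field limit, so that \eqref{eq:J} is unambiguous.

\begin{proposition}[Mean-field limit]\label{p:meanfield}
Assume \ref{A1}--\ref{A3}, \ref{I1} and $\varepsilon_N\to0$. There is a deterministic path $(\mu_t)_{t\ge0}$, continuous in the Wasserstein distance $\mathcal W_2$, such that $\EE\sup_{t\le T'}\mathcal W_2^2(\mu_t^N,\mu_t)\to0$ for every $T'<\infty$.
\end{proposition}

Let $P^N_\beta$ denote the law of $(X_t^N)_{t\le T}$. When $\beta$ varies, the initial law is kept fixed.

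\begin{thm}[Local asymptotic normality and efficiency]\label{t:lan}
Assume \ref{A1}--\ref{A3}, \ref{I1}, \ref{I2}, $\lambda<\infty$ and
\begin{equation}\label{eq:gap}
\inf_{x\in\R}\bigl(2\beta\bar H(x)-\lambda a(x)\bigr)>0.
\end{equation}
Then $\mu_t$ has a density $\rho_t$ for almost every $t$, and $\rho\in L^3((0,T)\times\R)$. Put
\[
G_t(x):=\mathrm{p.v.}\!\int\frac{H(x,y)}{x-y}\rho_t(y)\,dy
\]
and $\cI:=\cI_{\rm mac}+\cI_{\rm mic}$, where
\begin{equation}\label{eq:fisher}
\cI_{\rm mac}:=\int_0^T\!\!\int_\R\frac{G_t^2}{a}\,\rho_t\,dx\,dt,\qquad
\cI_{\rm mic}:=\frac{\pi^2}{3}\int_0^T\!\!\int_\R\frac{\lambda\bar H^2}{2\beta\bar H-\lambda a}\,\rho_t^3\,dx\,dt .
\end{equation}
Let $(v_N)$ be any bounded sequence and $\beta_N:=\beta+v_N/r_N$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We have $0<J_\infty\le\cI_{\rm mac}\le\cI<\infty$, and $r_N^{-2}I_N(T)\to\cI$ in probability.
\item Under $P_\beta^N$, there are random variables $\Delta_N\Rightarrow\mathcal N(0,\cI)$, not depending on $(v_N)$, such that
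\[
\log\frac{dP^N_{\beta_N}}{dP_\beta^N}=v_N\Delta_N-\frac{v_N^2}2\,\cI+o_\PP(1).
\]
\item Under $P^N_{\beta_N}$, and in particular when $v_N\equiv0$,
\[
r_N(\hb-\beta_N)\Longrightarrow\mathcal N(0,\cI^{-1}).
\]
\end{enumerate}
\end{thm}

Let $\xi$ be standard normal, and let $\psi$ be bounded, continuous, even and non-decreasing on $[0,\infty)$. By (ii) and H\'ajek's local asymptotic minimax theorem \cite{Haj}, every sequence of estimators $\widetilde\beta_N$ satisfies
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\sup_{|\beta'-\beta|\le K/r_N}\EE_{\beta'}\,\psi\bigl(r_N(\widetilde\beta_N-\beta')\bigr)\ge\EE\,\psi(\cI^{-1/2}\xi).
\]
By (iii), $\hb$ attains this bound. If $\lambda>0$, then $\cI_{\rm mic}>0$, so the variance in \eqref{eq:AMS} is strictly larger than the optimal one.

\subsection{The critical regime}

At the boundary between \eqref{eq:collide} and \eqref{eq:gap}, the denominator in $\cI_{\rm mic}$ vanishes. We treat this case for Dyson systems. It includes the eigenvalues of real symmetric matrix Brownian motion.

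\begin{thm}[Critical repulsion]\label{t:critical}
Let $\sigma\equiv1$, $H\equiv\frac12$, $\varepsilon_N=1/N$ and $\beta=1$. Let $b$ be Lipschitz, and assume \ref{I1} and \ref{I2}. Then $\mu_t$ has a density $\rho_t$ for almost every $t$,
\begin{equation}\label{eq:D}
D:=\frac{\pi^2}{12}\int_0^T\!\!\int_\R\rho_t^3\,dx\,dt\in(0,\infty),
\end{equation}
and
\[
N^2(\hb-1)\Longrightarrow\xi^2/D,\qquad\xi\sim\mathcal N(0,1).
\]
For each $v>0$, the sequences $P_1^N$ and $P^N_{1+v/N^2}$ are mutually contiguous. In particular, no estimator has error $o_\PP(N^{-2})$ under both.
\end{thm}

\begin{rem}
Our results use the continuous path and a strictly positive kernel. We do not treat the discrete observations or the degenerate kernels also studied in \cite{AMS}. For variable coefficients, \eqref{eq:collide} and \eqref{eq:gap} may both fail, in which case we only assert Theorem~\ref{t:exact}(i).
\end{rem}

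\section{Examples}\label{s:examples}

Let $\sigma\equiv1$ and $H\equiv\frac12$, let $b$ be Lipschitz, and assume \ref{I1} and \ref{I2}. This includes Dyson Brownian motion and the Dyson Ornstein--Uhlenbeck process. Theorem~\ref{t:exact}(ii) applies if $\beta<\lambda\le\infty$, and Theorem~\ref{t:lan} applies if $\beta>\lambda$. In the second case, define $D$ by \eqref{eq:D}, using the mean-field limit for the given $\beta$. Identity \eqref{eq:PB} below, with $\phi\equiv1$, gives $\cI_{\rm mac}=D$. Hence
\[
\cI=\frac{\beta}{\beta-\lambda}\,D,\qquad\frac{J_\infty}{\cI}\le1-\frac\lambda\beta .
\]
Up to normalization, $D$ is the time integral of Voiculescu's free Fisher information \cite{Voi}. The two estimators compare as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Regime & Asymptotic error in \cite{AMS} & Asymptotic error of $\hb$\\
\midrule
$\varepsilon_N=N^{-\alpha}$, $0\le\alpha<1$ & $N^{-(1+\alpha)/2}J_\infty^{-1/2}\xi$ & $0$ with probability $\to1$\\
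$\varepsilon_N=1/N$, $\beta<1$ & $N^{-1}J_\infty^{-1/2}\xi$ & $0$ with probability $\to1$\\
$\varepsilon_N=1/N$, $\beta=1$ & $N^{-1}J_\infty^{-1/2}\xi$ & $N^{-2}D^{-1}\xi^2$\\
$\varepsilon_N=1/N$, $\beta>1$ & $N^{-1}J_\infty^{-1/2}\xi$ & $N^{-1}(1-1/\beta)^{1/2}D^{-1/2}\xi$\\
\bottomrule
\end{tabular}
\end{center}

\noindent For the complex Hermitian dynamics, where $\varepsilon_N=1/N$ and $\beta=2$, the asymptotic variance is at least halved.

\section{Exact recovery}\label{s:exact}

From now on we drop the index $N$ from $X^N$, $\theta_N$ and $\tau_N$. Substituting \eqref{eq:sde} into $S_N$ gives, on $[\theta,\tau)$,
\begin{equation}\label{eq:score}
S_N=\beta I_N+M_N,\qquad
M_N(t):=\frac1{\sqrt{\varepsilon_N}}\sum_i\int_\theta^t\frac{g_i(X_s)\sigma(X_s^i)}{a_N(X_s^i)}\,dB_s^i,\qquad d[M_N]\le dI_N .
\end{equation}

\subsection{A martingale argument}

\begin{lemma}[Divergence of the information]\label{l:blowup}
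Almost surely on $\{\tau<\infty\}$, we have $I_N(t)\uparrow\infty$ as $t\uparrow\tau$.
\end{lemma}

\begin{proof}
Work on the event that $\tau<\infty$ and $I_N(\tau-)<\infty$. The path is bounded on $[\theta,\tau]$, so $\int_\theta^\tau g_i^2\,dt<\infty$ for each $i$. By symmetry of $H$,
\[
\sum_{i>k}g_i=\frac1N\sum_{j\le k<i}\frac{H(x_i,x_j)}{x_{ij}}\ge\frac{H(x_{k+1},x_k)}{NZ_k}.
\]
Thus $\int_\theta^\tau Z_k^{-2}\,dt<\infty$ for each $k$. The absolute drift and the quadratic variation density of $\log Z_k$ are bounded by a path-dependent multiple of $1+Z_k^{-2}+g_k^2+g_{k+1}^2$. Hence every $\log Z_k$ has a finite limit at $\tau$, almost surely on our event. Since some gap vanishes at $\tau$, the event has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}(i)]
On $\{\tau\le T\}$, Lemma~\ref{l:blowup}, the Dambis--Dubins--Schwarz theorem and the Brownian law of large numbers give $M_N(t)/I_N(t)\to0$ as $t\uparrow\tau$. So $\hb=\beta$ there. On $\{\tau>T\}$ we have $I_N(T)>0$, because $g_N>0$ on $W_N$, and $\hb-\beta=M_N(T)/I_N(T)$.

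Suppose that $x\in W_N$ and $\av{x^4}\le K$. At least three quarters of the particles then lie in a compact interval depending only on $K$. Therefore
\[
\av{xg}=\frac1{N^2}\sum_{i<j}H(x_i,x_j)\ge c_K,\qquad\av{x^2a_N}\le C_K,
\]
and the Cauchy--Schwarz inequality bounds $\av{g^2/a_N}$ from below. Since $\theta<T/2$, it follows that $I_N(T)\ge c_K'r_N^2$ on $\{\tau>T,\ \sup_{t\le T}\av{X_t^4}\le K\}$.

For every real $s$, the exponential supermartingale gives
\[
\EE\bigl[\exp\bigl(sM_N(T)-\tfrac12s^2I_N(T)\bigr);\,\tau>T\bigr]\le1.
\]
Taking $s=\pm y/r_N$ and using Markov's inequality, we obtain
\[
\PP\bigl(r_N|\hb-\beta|>y\bigr)\le2e^{-c_K'y^2/2}+\PP\Bigl(\sup_{t\le T}\av{X_t^4}>K\Bigr).
\]
Tightness follows from \eqref{eq:moments}.
\end{proof}

\subsection{Occurrence of collisions}

\begin{proof}[Proof of Theorem~\ref{t:exact}(ii)]
We show that $\PP(\tau\le t_0+2N^{-1/2})\to1$. By \eqref{eq:collide}, we can choose $\delta\in(0,\frac12)$ and $\gamma\in(0,\frac14)$ such that, with $U:=[x_0-\delta,x_0+\delta]$ and for all large $N$,
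\begin{equation}\label{eq:local}
\lambda_N\ge c,\qquad a(x)\ge c,\qquad4\beta H(x,y)\le(1-4\gamma)\lambda_N\bigl(a(x)+a(y)\bigr)\qquad(x,y\in U).
\end{equation}
Define $\chi(x):=\delta^2-(x-x_0)^2$ on $\R$, and
\[
V_k:=\frac{\chi(x_k)}{Z_k},\qquad V:=\max_{1\le k<N}V_k\qquad\text{on }W_N .
\]

\smallskip\noindent\emph{Step 1: a lower bound on $V$.}
Take $f\in C^2(\R;[0,1])$ supported in $U':=[x_0-\delta/2,x_0+\delta/2]$, with $f(x_0)=1$. Then $\int f\,d\mu_{t_0}>0$. In It\^o's formula for $\int f\,d\mu_t^N$, the interaction contributes
\[
\frac\beta{N^2}\sum_{i<j}H(x_i,x_j)\frac{f'(x_i)-f'(x_j)}{x_{ij}} .
\]
So the drift is $O(1+\av{x^2})$, and the quadratic variation density is $O(1/N)$. By \eqref{eq:moments}, with probability tending to one, $U'$ contains at least $cN$ particles throughout $[t_0,t_0+2N^{-1/2}]$. Some gap inside $U'$ is then at most $C/N$. Thus there is $c_0>0$ such that, with probability tending to one, $V\ge c_0N$ at all collision-free times in this interval.

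\smallskip\noindent\emph{Step 2: the configuration near a maximizing gap.}
Fix $K$. Let $x\in W_N$ satisfy $V\ge c_0N$ and $\av{x^2}\le K$, and let $k$ be an index with $V_k=V$. The estimates below are uniform in such $x$ and $k$. Write $Z:=Z_k$ and $\chi_k:=\chi(x_k)\in(0,1)$. Then
\begin{equation}\label{eq:chi}
1\le\frac1{\chi_k}\le\frac1{c_0NZ}.
\end{equation}
The function $\chi$ is $1$-Lipschitz on $U$ and vanishes at its endpoints. Hence $U_k:=[x_k-\chi_k/2,x_k+\chi_k/2]$ lies in $U$, and $\chi\ge\chi_k/2$ on $U_k$. For large $N$, also $x_{k+1}\in U_k$.

If $x_l\in U_k$ and $l<N$, maximality gives $Z_l\ge\chi(x_l)/V\ge Z/2$. So $|x_{kj}|\ge|k-j|Z/2$ whenever $x_j\in U_k$, and
\begin{equation}\label{eq:harmonic}
\sum_{j\ne k}\frac1{|x_{kj}|}\le\frac{4(1+\log N)}Z+\frac{2N}{\chi_k}\le\frac{C\log N}Z .
\end{equation}
By \ref{A2}, the kernel $\mathcal K(x,y):=H(x,y)/(x-y)$ is bounded and continuous on $U\times\{y:|y-x_0|\ge1\}$. With \eqref{eq:chi} and \eqref{eq:harmonic}, this gives $|g_k|\le C\log N/(NZ)$. Next,
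\[
g_{k+1}-g_k=\frac{2H(x_k,x_{k+1})}{NZ}+\frac1N\sum_{j\ne k,k+1}\bigl(\mathcal K(x_{k+1},x_j)-\mathcal K(x_k,x_j)\bigr).
\]
For $j\ne k,k+1$ we have $(x_{k+1}-x_j)^{-1}<(x_k-x_j)^{-1}$. Since $H>0$, each summand with $|x_j-x_0|\le1$ is at most $\omega(Z)/|x_{kj}|$. Here $\omega(Z)\le C\omega(1/N)$, because $Z\le C/N$.

The other summands contribute $o(1)$ to the average. Indeed, for fixed $R$, those with $|x_j|\le R$ tend to zero uniformly, and at most $NK/R^2$ particles satisfy $|x_j|>R$. Also $b(x_{k+1})-b(x_k)=o(1)$ and $\varepsilon_N/Z\ge c$. Using \eqref{eq:modulus} and \eqref{eq:harmonic}, we find that the generator $\mathcal L$ of \eqref{eq:sde} satisfies
\begin{equation}\label{eq:gapdrift}
\mathcal LZ_k\le\frac{2\beta H(x_k,x_{k+1})}{NZ}+o\Bigl(\frac{\varepsilon_N}Z\Bigr).
\end{equation}

\smallskip\noindent\emph{Step 3: a Lyapunov inequality.}
The quadratic variation density of $\log Z_k$ is
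\[
v:=\frac{\varepsilon_N(a(x_k)+a(x_{k+1}))}{Z^2}\ge\frac c{NZ^2}\ge\frac{cV^2}N .
\]
By \eqref{eq:local} and \eqref{eq:gapdrift},
\[
\mathcal L\log Z_k\le\tfrac12(1-4\gamma)v-\tfrac12v+o(v)=-2\gamma v+o(v).
\]
The absolute drift and the quadratic variation density of $\log\chi(x_k)$ are at most
\[
C\Bigl(\frac{1+|g_k|}{\chi_k}+\frac1{\chi_k^2}\Bigr)\le\frac{C\log N}{(NZ)^2}=o(v).
\]
Since $V_k^{-\gamma}=\exp(\gamma\log Z_k-\gamma\log\chi(x_k))$, for large $N$ we obtain
\begin{equation}\label{eq:lyapunov}
\mathcal L(V_k^{-\gamma})\le\gamma V^{-\gamma}\bigl(-2\gamma v+\tfrac12\gamma v+o(v)\bigr)\le-\frac{cV^{2-\gamma}}N\le-c_1N^{1-\gamma}.
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
Let $s_0:=\max\{\theta,t_0\}$. On $\{\tau>s_0\}$, let $\zeta$ be the minimum of $\tau$ and the first time after $s_0$ at which $V<c_0N$ or $\av{x^2}>K$. On $\{\tau\le s_0\}$, put $\zeta:=s_0$.

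Let $k^*$ be the smallest maximizing index. Repeated use of Tanaka's formula gives
\[
dV=\sum_k\mathbf 1_{\{k=k^*\}}\,dV_k+dA
\]
with $A$ continuous and non-decreasing. The map $y\mapsto y^{-\gamma}$ is decreasing. So \eqref{eq:lyapunov} shows that $V(X_t)^{-\gamma}+c_1N^{1-\gamma}(t-s_0)$ is a non-negative local supermartingale on $[s_0,\zeta)$. If this interval is non-empty, the initial value is at most $(c_0N)^{-\gamma}$. By localization, $\EE(\zeta-s_0)\le C/N$.

Since $s_0\le t_0+T/N$, Markov's inequality and Step~1 yield
\[
\limsup_N\PP(\tau>t_0+2N^{-1/2})\le\limsup_N\PP\Bigl(\sup_{t\le T}\av{X_t^2}>K\Bigr).
\]
Let $K\to\infty$ and apply part~(i).
\end{proof}

\section{Efficient estimation}\label{s:efficient}

Throughout this section, \ref{A3} holds and $\varepsilon_N\to0$. We take $N$ so large that $a_N=a$, and hence $[M_N]=I_N$. We abbreviate ``bounded and uniformly continuous'' to BUC.

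\subsection{Finite-particle preliminaries}

Let $u_\eta(z):=z/(z^2+\eta^2)$. For $x\in W_N$, define
\begin{gather*}
h_i:=\frac1N\sum_{j\ne i}\frac1{x_{ij}},\qquad
h_i^\eta:=\frac1N\sum_ju_\eta(x_{ij}),\qquad
p_i:=\frac1{N^2}\sum_{j\ne i}\frac1{x_{ij}^2},\\
\ell_i^\eta:=\frac1N\sum_{j\ne i}L_\eta(x_{ij}),\qquad
m_i:=\max_{j\ne i}\frac{|i-j|}{N|x_{ij}|}.
\end{gather*}
Thus $\cE=\av p$ and $\Lambda_\eta=\av{\ell^\eta}$. Partition $\R$ into the cells $[l/N,(l+1)/N)$, $l\in\mathbb Z$, and let $\nu_i$ be the number of particles in the cell containing $x_i$. Finally, write
\begin{equation}\label{eq:gsplit}
g_i=\bar H(x_i)h_i+q_i,\qquad q_i:=\frac1N\sum_{j\ne i}R(x_i,x_j),\qquad R(x,y):=\frac{H(x,y)-H(x,x)}{x-y}.
\end{equation}
By \ref{A3}, $R$ extends to a BUC function on $\R^2$.

For $\phi\in C_b^2(\R)$, the second divided difference $\phi[x,y,z]$ is continuous on $\R^3$ and bounded by $\frac12\|\phi''\|_\infty$.

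\begin{lemma}[Configuration estimates]\label{l:algebra}
For $x\in W_N$ and $\phi\in C_b^2(\R)$,
\begin{equation}\label{eq:algebra}
\av{\phi(h^2-p)}=\frac1{3N^3}\sum_{i,j,k\ \mathrm{distinct}}\phi[x_i,x_j,x_k].
\end{equation}
In particular, $\av{h^2}=\cE$ and $\av{g^2}\le C(1+\cE)$. Moreover,
\[
\av{m^2}\le C\cE,\qquad\ell_i^\eta\le\pi\eta\,m_i,\qquad\nu_i\le1+2m_i .
\]
\end{lemma}

\begin{proof}
Expanding $h_i^2$ shows that the left-hand side of \eqref{eq:algebra} is the sum of $N^{-3}\phi(x_i)/(x_{ij}x_{ik})$ over distinct $i,j,k$. Averaging over cyclic permutations gives \eqref{eq:algebra}.

By the inequality between harmonic and arithmetic means, $|i-j|/|x_{ij}|$ is at most the average of $1/Z_l$ over the gaps between $x_i$ and $x_j$. The Hardy--Littlewood maximal inequality on $\ell^2(\mathbb Z)$ then gives $\av{m^2}\le CN^{-3}\sum_lZ_l^{-2}\le C\cE$.

Finally, $|x_{ij}|\ge|i-j|/(Nm_i)$. This implies the bound on $\nu_i$. Since $L_\eta$ is even and decreasing on $(0,\infty)$, it also gives $\ell_i^\eta\le2m_i\int_0^\infty L_\eta=\pi\eta\,m_i$.
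\end{proof}

The next estimate is a quantitative, variable-coefficient form of the logarithmic energy argument for non-collision in \cite{RS}. For the corresponding dissipation identity at the mean-field level, see \cite{BS}. We have $\partial_i\Sigma=h_i/N$ and $\partial_i^2\Sigma=-p_i$. Under \ref{I2}, $\theta=0$, and for $t<\tau$,
\begin{equation}\label{eq:itoSigma}
d\Sigma(X_t)=\Bigl(\av{hb}+\beta\av{hg}-\frac{\lambda_N}2\av{ap}\Bigr)dt+d\cM_t,\qquad
d\cM_t:=\frac{\sqrt{\varepsilon_N}}N\sum_ih_i\,\sigma(X_t^i)\,dB_t^i .
\end{equation}
Here $\av{hb}=N^{-2}\sum_{i<j}(b(x_i)-b(x_j))/x_{ij}$ is bounded. For $\eta\le1$,
\[
-\tfrac12\Lambda_\eta(x)+\tfrac12\log\eta\le\Sigma(x)\le C(1+\av{x^2}).
\]
So \ref{I2} and \eqref{eq:moments} give, for every $T'<\infty$,
\begin{equation}\label{eq:Sigmabounds}
\Sigma(X_0)=O_\PP(1),\qquad\sup_{t<\tau\wedge T'}\Sigma(X_t)^+=O_\PP(1).
\end{equation}
Both quantities are also almost surely finite for each $N$.

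\begin{lemma}[Energy bound]\label{l:apriori}
Under the hypotheses of Theorem~\ref{t:lan}, $\int_0^{T'}\cE\,dt=O_\PP(1)$ for every $T'<\infty$. Moreover, there is $N_0$ such that $\tau=\infty$ almost surely for all $N\ge N_0$ and all parameters in a fixed neighbourhood of $\beta$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, there is $c>0$ such that $\beta\bar H-\lambda_Na/2\ge5c$ for large $N$, uniformly over nearby parameters. Choose $\phi\in C_b^2$ with $\|\phi-\beta\bar H\|_\infty\le c$. By Lemma~\ref{l:algebra},
\[
\beta\av{\bar Hh^2}\ge\av{\phi h^2}-c\,\cE\ge\av{\phi p}-c\,\cE-C\ge\beta\av{\bar Hp}-2c\,\cE-C .
\]
Since $|\av{hq}|\le C\sqrt\cE$, the drift in \eqref{eq:itoSigma} is at least $2c\,\cE-C$.

We have $d[\cM]\le C\cE\,dt$. By the exponential martingale inequality, the variable
\[
\Theta:=\sup_{t<\tau}\Bigl(-\cM_t-c\int_0^t\cE\,ds\Bigr)
\]
satisfies $\PP(\Theta>y)\le e^{-c'y}$. For $t<\tau\wedge T'$,
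\[
c\int_0^t\cE\,ds\le\Sigma(X_t)-\Sigma(X_0)+CT'+\Theta .
\]
By \eqref{eq:Sigmabounds}, $\int_0^{\tau\wedge T'}\cE\,dt$ is almost surely finite and is $O_\PP(1)$. Since $\av{g^2/a}\le C(1+\cE)$, Lemma~\ref{l:blowup} gives $\tau>T'$.
\end{proof}

\subsection{The mean-field limit}

We use the Cauchy sequence argument of Guillin, Le Bris and Monmarch\'e \cite{GLM}, who treat constant $H$ and $\sigma$. Inequality \eqref{eq:sqrtH} extends it to variable $H$.

\begin{proof}[Proof of Proposition~\ref{p:meanfield}]
Realize the systems $X^N$ independently on one probability space. For $N\ne N'$, let $\Xi_t(u):=X_t^{\lceil Nu\rceil,N}$ and $\Xi_t'(u):=X_t^{\lceil N'u\rceil,N'}$, $u\in(0,1)$, be the quantile functions. Put $e_t:=\Xi_t-\Xi_t'$, so that $\mathcal W_2^2(\mu_t^N,\mu_t^{N'})=\|e_t\|_{L^2(0,1)}^2$.

Apply It\^o's formula to $\|e_t\|^2$. The drift $b$ contributes at most $C\|e_t\|^2$, and the second-order terms contribute at most $C(\varepsilon_N+\varepsilon_{N'})$. At collision-free times, symmetrization shows that the interaction contributes
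\[
\beta\int_0^1\!\!\int_0^1(z-z')\Bigl(\frac{\mathsf H}z\mathbf 1_{\{z\ne0\}}-\frac{\mathsf H'}{z'}\mathbf 1_{\{z'\ne0\}}\Bigr)du\,dv .
\]
Here $z=\Xi_t(u)-\Xi_t(v)$ and $\mathsf H=H(\Xi_t(u),\Xi_t(v))$, and $z',\mathsf H'$ are defined likewise from $\Xi_t'$.

The set where $zz'=0$ has measure at most $1/N+1/N'$, and there the integrand is at most $\|H\|_\infty$. Elsewhere $zz'>0$, since both quantile functions are non-decreasing, and the integrand equals
\begin{equation}\label{eq:sqrtH}
\mathsf H+\mathsf H'-\mathsf H\frac{z'}z-\mathsf H'\frac z{z'}\le\bigl(\sqrt{\mathsf H}-\sqrt{\mathsf H'}\bigr)^2\le C\bigl(e_t(u)^2+e_t(v)^2\bigr).
\end{equation}
The last step uses that $\sqrt H$ is Lipschitz.

The martingale part has quadratic variation density at most $C(\varepsilon_N+\varepsilon_{N'})\|e_t\|^2$. By \eqref{eq:moments}, its supremum tends to zero in $L^1$ as $N,N'\to\infty$. Also $\EE\|e_0\|^2\to0$ by \ref{I1}. Gronwall's lemma gives $\EE\sup_{t\le T'}\|e_t\|^2\to0$.

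So $(\mu^N)$ is Cauchy in mean square in the complete separable space of $\mathcal W_2$-continuous paths on $[0,T']$. Its limit is measurable with respect to the tail $\sigma$-field of an independent sequence, and is therefore deterministic.
\end{proof}

For a probability density $\rho\in L^3(\R)$ with finite second moment, let $\cH\rho(x):=\mathrm{p.v.}\int\rho(y)(x-y)^{-1}dy$. We use M.~Riesz's theorem in the following form \cite{Ste}. Both $u_\eta*\rho$ and the integrals truncated to $|x-y|>\eta$ are bounded in $L^3$ by $C\|\rho\|_3$, and both converge to $\cH\rho$ in $L^3$ as $\eta\downarrow0$. By H\"older's inequality they also converge in $L^2(\rho\,dx)$. Symmetrizing the truncated integrals therefore gives, for Lipschitz $f$,
\begin{equation}\label{eq:sym}
\int f\,\cH\rho\,\rho\,dx=\frac12\iint\frac{f(x)-f(x')}{x-x'}\rho(x)\rho(x')\,dx\,dx'.
\end{equation}

We also need a form of the classical Poincar\'e--Bertrand identity: for $\phi\in C_b^2(\R)$,
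\begin{equation}\label{eq:PB}
\frac13\int_{\R^3}\phi[y_1,y_2,y_3]\,\rho^{\otimes3}(dy)=\int\phi\Bigl((\cH\rho)^2-\frac{\pi^2}3\rho^2\Bigr)\rho\,dx .
\end{equation}
To prove it, let $s(\zeta):=\int\rho(y)(\zeta-y)^{-1}dy$, and let $\Pi_\eta(x):=-\pi^{-1}\operatorname{Im}(x+\mathrm i\eta)^{-1}$ be the Poisson kernel. The second divided difference of $y\mapsto(\zeta-y)^{-1}$ is $\prod_{l=1}^3(\zeta-y_l)^{-1}$. By Fubini's theorem,
\[
-\frac1\pi\int\phi(x)\operatorname{Im}\bigl(s(x+\mathrm i\eta)^3\bigr)dx=\int_{\R^3}(\Pi_\eta*\phi)[y_1,y_2,y_3]\,\rho^{\otimes3}(dy).
\]
As $\eta\downarrow0$, we have $s(\cdot+\mathrm i\eta)\to\cH\rho-\mathrm i\pi\rho$ in $L^3$. Dominated convergence applies on the right, and \eqref{eq:PB} follows.

\begin{lemma}[Convergence of macroscopic terms]\label{l:macro}
Suppose that $X$ stays in $W_N$ on $[0,T']$ and that $\int_0^{T'}\av{\nu^2}\,dt=O_\PP(1)$. Then $\mu_t=\rho_t\,dx$ for almost every $t\le T'$, with $\rho\in L^3((0,T')\times\R)$. The following limits hold in probability, uniformly in $t\le T'$.
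\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $F:\R^2\to\R$ be bounded and Lipschitz, and put $F_i:=N^{-1}\sum_jF(x_i,x_j)$. Then
\[
\int_0^t\av{hF}\,ds\longrightarrow\int_0^t\!\iint F(x,y)\,\cH\rho_s(x)\,\rho_s(x)\rho_s(y)\,dx\,dy\,ds .
\]
If $\int_0^{T'}\cE\,dt=O_\PP(1)$, this holds for all BUC functions $F$.
\item For $\phi\in C_b^2(\R)$,
\[
\int_0^t\av{\phi(h^2-p)}\,ds\longrightarrow\int_0^t\!\int\phi\Bigl((\cH\rho_s)^2-\frac{\pi^2}3\rho_s^2\Bigr)\rho_s\,dx\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_t^N$ be the probability density whose value on each cell is the number of particles in that cell. Then $\|\rho_t^N\|_3^3=\av{\nu^2}$. For $f\in C_c((0,T')\times\R)$, Proposition~\ref{p:meanfield} gives $\iint f\rho^N\to\iint f\,d\mu_t\,dt$ in probability. For large $N$, with probability at least $\frac12$, we have $|\iint f\rho^N|\le C\|f\|_{3/2}$. The limit is deterministic, so it obeys the same bound. Duality gives the density in $L^3$.

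For (a), symmetrization gives
\[
\av{hF}=\frac1{2N^3}\sum_{i\ne k}\sum_j\frac{F(x_i,x_j)-F(x_k,x_j)}{x_{ik}}.
\]
This is the integral against $(\mu_t^N)^{\otimes3}$ of a bounded function which is continuous off a hyperplane. For almost every $t$, the hyperplane is $\mu_t^{\otimes3}$-null. The claim follows from Proposition~\ref{p:meanfield}, bounded convergence and \eqref{eq:sym}. Since $|\av{hF}|\le\|F\|_\infty\sqrt\cE$, uniform approximation extends it to BUC functions.

Part (b) follows in the same way from \eqref{eq:algebra} and \eqref{eq:PB}. Triples with a repeated index contribute only $O(1/N)$.
\end{proof}

\subsection{Convergence of the information}

\begin{proposition}\label{p:information}
Under the hypotheses of Theorem~\ref{t:lan}, $\cI<\infty$ and $r_N^{-2}I_N(T)\to\cI$ in probability.
\end{proposition}

\begin{proof}
We run the system up to $T':=T+1$. By Lemmas~\ref{l:algebra} and~\ref{l:apriori}, all conclusions of Lemma~\ref{l:macro} hold. Since $G_t-\bar H\,\cH\rho_t$ is bounded and $\rho\in L^3$, we have $\cI<\infty$.

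For bounded $\phi$, define
\begin{gather*}
Q_t(\phi):=\int_0^t\Bigl(\av{\phi h^2}-\int\phi\,(\cH\rho_s)^2\rho_s\,dx\Bigr)ds,\\
P_t(\phi):=\int_0^t\av{\phi p}\,ds,\qquad
\Gamma_t(\phi):=\frac{\pi^2}3\int_0^t\!\int\phi\,\rho_s^3\,dx\,ds .
\end{gather*}
These functionals are linear in $\phi$ and bounded by $\|\phi\|_\infty\,O_\PP(1)$, uniformly in $t\le T'$. For random functions of time, write $A\simeq B$ if $\|A-B\|_{L^1(0,T')}\to0$ in probability. Lemma~\ref{l:macro}(b) and uniform approximation give the first relation:
\begin{equation}\label{eq:rel1}
P(\phi)\simeq Q(\phi)+\Gamma(\phi)\qquad\text{for all BUC }\phi .
\end{equation}
The second relation, which we prove next, is
\begin{equation}\label{eq:rel2}
2\beta\,Q(\bar Hw)\simeq\lambda\,P(aw)\qquad\text{for all BUC }w .
\end{equation}

\smallskip\noindent\emph{Step 1: the short-range energy.}
It suffices to prove \eqref{eq:rel2} for $w\in C_b^2$. For $\eta\in(0,1)$, let
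\[
\Phi(x):=\frac1{N^2}\sum_{i<j}w_{ij}L_\eta(x_{ij}),\qquad w_{ij}:=\frac{w(x_i)+w(x_j)}2 .
\]
We use the elementary relations
\[
L_\eta'(z)=u_\eta(z)-\frac1z,\qquad|zL_\eta'(z)|\le\min\{1,2L_\eta(z)\},\qquad L_\eta(z)\le\frac\eta{|z|},\qquad|u_\eta'|\le\frac1{\eta^2}.
\]
Below, constants depend on $\eta$ only where indicated. Differentiation and the bound $|w_{ij}-w(x_i)|\le C|x_{ij}|$ give
\begin{align}
N\partial_i\Phi&=\frac1N\sum_{j\ne i}\Bigl(w_{ij}L_\eta'(x_{ij})+\tfrac12w'(x_i)L_\eta(x_{ij})\Bigr)=w(x_i)(h_i^\eta-h_i)+O(\ell_i^\eta),\label{eq:d1}\\
N^2\partial_i^2\Phi&=\sum_{j\ne i}\Bigl(\frac{w(x_i)}{x_{ij}^2}+O_\eta\bigl(1+|x_{ij}|^{-1}\bigr)\Bigr).\label{eq:d2}
\end{align}

By Lemma~\ref{l:algebra}, $\av{(\ell^\eta)^2}\le C\eta^2\cE$. Hence the interaction contributes
\[
\beta\sum_ig_i\,\partial_i\Phi=\beta\av{w(h^\eta-h)g}+O\bigl(\eta(1+\cE)\bigr)
\]
to the drift of $\Phi(X_t)$. The contribution of $b$ is
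\[
\frac1{N^2}\sum_{i<j}\Bigl(w_{ij}\bigl(b(x_i)-b(x_j)\bigr)L_\eta'(x_{ij})+\frac{(w'b)(x_i)+(w'b)(x_j)}2L_\eta(x_{ij})\Bigr).
\]
Its absolute value is at most $C\av{(1+|x|)\ell^\eta}\le C\eta(1+\av{x^2}+\cE)$. Since $N^{-3}\sum_{i\ne j}|x_{ij}|^{-1}\le\sqrt{\cE/N}$, equation \eqref{eq:d2} gives
\[
\frac{\varepsilon_N}2\sum_ia(x_i)\,\partial_i^2\Phi=\frac{\lambda_N}2\av{awp}+O_\eta\bigl(N^{-1/2}(1+\cE)\bigr).
\]
By \eqref{eq:d1}, the martingale part has quadratic variation at most $C_\eta r_N^{-2}\int_0^{T'}(1+\cE)\,dt$, which tends to zero in probability. The boundary terms satisfy
\[
|\Phi(X_0)|\le C\Lambda_\eta(X_0),\qquad\int_0^{T'}|\Phi(X_t)|\,dt\le C\eta\int_0^{T'}\sqrt\cE\,dt .
\]
It\^o's formula, Lemma~\ref{l:apriori}, \eqref{eq:moments} and \ref{I2} now show that the $L^1(0,T')$ norm of
\begin{equation}\label{eq:short}
t\longmapsto\beta\int_0^t\av{whg}\,ds-\frac\lambda2P_t(aw)-\beta\int_0^t\av{wh^\eta g}\,ds
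\end{equation}
is negligible.

\smallskip\noindent\emph{Step 2: proof of \eqref{eq:rel2}.}
Split $g$ as in \eqref{eq:gsplit}. Lemma~\ref{l:macro}(a), with $F(x,y)=w(x)\bar H(x)u_\eta(x-y)$, applies to $\av{w\bar Hh^\eta h}$. Up to $O_\eta(1/N)$, the term $\av{wh^\eta q}$ is the integral of a bounded continuous function against $(\mu_s^N)^{\otimes3}$. So for fixed $\eta$, in probability and uniformly in $t$,
\[
\int_0^t\av{wh^\eta g}\,ds\longrightarrow\int_0^t\!\int w\,(u_\eta*\rho_s)\,G_s\,\rho_s\,dx\,ds .
\]
As $\eta\downarrow0$, the right-hand side converges uniformly in $t$ to the same expression with $\cH\rho_s$ in place of $u_\eta*\rho_s$. The first two terms of \eqref{eq:short} do not depend on $\eta$. Therefore
\[
\beta\int_0^\cdot\Bigl(\av{whg}-\int w\,\cH\rho_s\,G_s\,\rho_s\,dx\Bigr)ds\simeq\frac\lambda2P(aw).
\]
Here $G_s=\bar H\,\cH\rho_s+\int R(\cdot,y)\rho_s(y)\,dy$. By Lemma~\ref{l:macro}(a) with $F(x,y)=w(x)R(x,y)$, the terms containing $R$ cancel in the limit. This proves \eqref{eq:rel2}.

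\smallskip\noindent\emph{Step 3: solving the two relations.}
Inserting \eqref{eq:rel1} into \eqref{eq:rel2} gives
\[
Q\bigl((2\beta\bar H-\lambda a)w\bigr)\simeq\lambda\,\Gamma(aw).
\]
By \eqref{eq:gap}, the function $w:=\bar H^2/(a(2\beta\bar H-\lambda a))$ is BUC. With this choice,
\[
Q(\bar H^2/a)\simeq\Gamma\Bigl(\frac{\lambda\bar H^2}{2\beta\bar H-\lambda a}\Bigr).
\]
Now expand
\[
\av{g^2/a}=\av{\bar H^2h^2/a}+2\av{\bar Hhq/a}+\av{q^2/a}.
\]
The time integral of the middle term converges by Lemma~\ref{l:macro}(a), and that of the last term by Proposition~\ref{p:meanfield}. We conclude that $r_N^{-2}I_N\simeq\cI(\cdot)$, where $\cI(t)$ is defined as in \eqref{eq:fisher} with $t$ in place of $T$.

Since $I_N$ is non-decreasing, $I_N(T)$ lies between its averages over $[T-\delta,T]$ and $[T,T+\delta]$. The function $\cI(\cdot)$ is continuous. Letting $N\to\infty$ and then $\delta\downarrow0$ completes the proof.
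\end{proof}

\subsection{The likelihood expansion}

\begin{proof}[Proof of Theorem~\ref{t:lan}]
The existence of $\rho\in L^3$ was obtained in the preceding proof. Symmetrizing as in \eqref{eq:sym} gives, for almost every $t$,
\[
\int xG_t\rho_t\,dx=\frac12\iint H\,d\mu_t\,d\mu_t>0.
\]
By the Cauchy--Schwarz inequality, the square of this quantity is at most $\int x^2a\rho_t\cdot\int G_t^2\rho_t/a$. Thus $0<J_\infty\le\cI_{\rm mac}$, and (i) follows from Proposition~\ref{p:information}.

On compact subsets of $W_N$, the drift is bounded and the diffusion matrix is continuous and uniformly elliptic. The martingale problem is therefore well posed up to the exit time from any relatively compact open subset of $W_N$ \cite[Chapters~7 and~10]{SV}. Girsanov's theorem identifies the likelihood ratio up to such a time. Suppose that there are no collisions under either $\beta$ or $\beta'$. Along an exhaustion of $W_N$, the exit times then eventually exceed $T$, almost surely under both laws. Hence the laws are equivalent, and
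\begin{equation}\label{eq:girsanov}
\log\frac{dP^N_{\beta'}}{dP_\beta^N}=(\beta'-\beta)M_N(T)-\frac{(\beta'-\beta)^2}2I_N(T).
\end{equation}
By Lemma~\ref{l:apriori}, this applies to $\beta'=\beta_N$ for large $N$. The central limit theorem for continuous local martingales and (i) give $\Delta_N:=M_N(T)/r_N\Rightarrow\mathcal N(0,\cI)$. This proves (ii).

Finally, $r_N(\hb-\beta)=\Delta_N/\cI+o_\PP(1)$ under $P^N_\beta$. Along any subsequence with $v_N\to v$, Le Cam's third lemma gives $r_N(\hb-\beta)\Rightarrow\mathcal N(v,\cI^{-1})$ under $P^N_{\beta_N}$. This proves (iii).
\end{proof}

\section{Critical repulsion}\label{s:critical}

Assume the hypotheses of Theorem~\ref{t:critical}. Then $g=h/2$, and the martingale in \eqref{eq:itoSigma} is $2M_N/N^2$. For a general parameter $\beta'$, the drift there is $\av{hb}+\frac12(\beta'-1)\cE$.

If $\beta'\ge1$, it follows that $M_N$ is almost surely bounded above on $[0,\tau\wedge T)$. Its quadratic variation $I_N$ is then bounded on this interval, and Lemma~\ref{l:blowup} gives $\tau>T$. In particular, \eqref{eq:girsanov} holds for $\beta=1$ and all $\beta'\ge1$.

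Under $\beta=1$, we have
\begin{equation}\label{eq:Psi}
\Psi_t:=\frac{M_N(t)}{N^2}=\frac12\Bigl(\Sigma(X_t)-\Sigma(X_0)-\int_0^t\av{hb}\,ds\Bigr),\qquad
[\Psi]_t=\frac{I_N(t)}{N^4}=\frac1{4N^2}\int_0^t\cE\,ds .
\end{equation}
On a possibly enlarged space, write $\Psi_t=\mathsf W([\Psi]_t)$ for a Brownian motion $\mathsf W$ depending on $N$. Let $\mathsf T_y$ be its hitting time of the level $y$. By \eqref{eq:Sigmabounds}, $\sup_{t\le T}\Psi_t=O_\PP(1)$. Since $[\Psi]_T\le\mathsf T_y$ whenever $\sup_{t\le T}\Psi_t<y$, we get
\begin{equation}\label{eq:crude}
\int_0^T\cE\,dt=O_\PP(N^2).
\end{equation}
We will show that $\sup_{t\le T}\Psi_t\to D$, which identifies $[\Psi]_T$ asymptotically with $\mathsf T_D$.

\subsection{A density bound}

Lemma~\ref{l:apriori} is no longer available, so we smooth the energy. Let
\[
\Sigma_\eta(x):=\frac1{4N^2}\sum_{i,j}\log(x_{ij}^2+\eta^2)=\Sigma(x)+\frac12\Lambda_\eta(x)+\frac{\log\eta}{2N},\qquad
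n_i^\eta:=\frac1N\sum_j\frac\eta{x_{ij}^2+\eta^2},
\]
where both sums include $j=i$. Put $n:=n^{1/N}$. It\^o's formula gives
\begin{equation}\label{eq:itoSmooth}
d\Sigma_\eta(X_t)=\Bigl(\av{h^\eta b}+\frac12\av{h^\eta h}+\frac1{2N^3}\sum_{i\ne j}u_\eta'(x_{ij})\Bigr)dt+d\cM_t^\eta,\qquad d[\cM^\eta]_t\le\frac{dt}{4N^2\eta^2}.
\end{equation}

\begin{lemma}[Smoothed density]\label{l:critical}
We have $\int_0^T\av{n^2}\,dt=O_\PP(1)$, and $\int_0^T\Lambda_\eta(X_t)\,dt$ is negligible.
\end{lemma}

\begin{proof}
Symmetrization and the identity
\[
\frac{u_\eta(z)-u_\eta(z')}{z-z'}=\frac{\eta^2-zz'}{(z^2+\eta^2)(z'^2+\eta^2)}
\]
give
\[
\av{h^\eta h}=\frac12\av{(n^\eta)^2-(h^\eta)^2}-\frac1{2N^3}\sum_{i,j}u_\eta'(x_{ij}).
\]
If $z_1+z_2+z_3=0$, then
\[
\sum_{\rm cyc}\frac{\eta^2+z_1z_2}{(z_1^2+\eta^2)(z_2^2+\eta^2)}
=\frac{3\eta^4+\frac12\eta^2\sum_lz_l^2}{\prod_l(z_l^2+\eta^2)}
\ge\frac12\sum_{\rm cyc}\frac{\eta^2}{(z_1^2+\eta^2)(z_2^2+\eta^2)} .
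\]
Take $(z_1,z_2,z_3)=(x_{ij},x_{jk},x_{ki})$ and sum over all $i,j,k$. This yields
\[
\av{(n^\eta)^2-(h^\eta)^2}\ge\tfrac12\av{(n^\eta)^2}.
\]
Moreover, $N^{-3}\sum_{i,j}|u_\eta'(x_{ij})|\le\av{n^\eta}/(N\eta)$, and $|\av{h^\eta b}|\le C$ by symmetrization. For $\eta=1/N$, the drift in \eqref{eq:itoSmooth} is therefore at least
\[
\tfrac18\av{n^2}-\av n-C\ge\tfrac1{16}\av{n^2}-C',
\]
and $[\cM^{1/N}]_T\le T/4$. We also have $\Sigma_{1/N}(X_T)\le C(1+\av{X_T^2})$ and $\Sigma_{1/N}(X_0)\ge\Sigma(X_0)-1$. The first assertion follows from \eqref{eq:moments} and \eqref{eq:Sigmabounds}.

For the second assertion, note that $\av{n^\eta}=\frac12\int_\R e^{-\eta|s|}|\av{e^{\mathrm isx}}|^2\,ds$ is non-increasing in $\eta$. Since $\partial_\eta\Lambda_\eta\le\av{n^\eta}$, we obtain
\begin{equation}\label{eq:monotone}
\av{n^\eta}\le\av n,\qquad\Lambda_\eta\le\Lambda_{1/N}+\eta\av n\qquad(\eta\ge1/N).
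\end{equation}
It remains to bound $\Lambda_{1/N}$. The numbers $y=(Nx_{ij})^{-2}$ are at most $N\cE$, and
\[
\log(1+y)\le\frac y{1+y}\bigl(1+\log(1+y)\bigr).
\]
Summing over $i\ne j$ gives
\[
\Lambda_{1/N}\le\frac{\av n}{2N}\bigl(1+\log(1+N\cE)\bigr)\le\frac{C\av n}N(1+N\cE)^{1/6}.
\]
By the Cauchy--Schwarz and Jensen inequalities, \eqref{eq:crude} and the first assertion, $\int_0^T\Lambda_{1/N}\,dt=O_\PP(N^{-1/2})$. Together with \eqref{eq:monotone}, this proves the lemma.
\end{proof}

\subsection{The limit law}

\begin{proof}[Proof of Theorem~\ref{t:critical}]
Since $\nu_i\le2n_i$, Lemma~\ref{l:critical} allows us to apply Lemma~\ref{l:macro} with $T'=T$. Hence $\rho\in L^3$ and $0<D<\infty$. Put
\[
D(t):=\frac14\int_0^t\!\int(\cH\rho_s)^2\rho_s\,dx\,ds .
\]
This function is continuous and non-decreasing, and $D(T)=D$ by \eqref{eq:PB} with $\phi\equiv1$.

For fixed $\eta$, the martingale and the last drift term in \eqref{eq:itoSmooth} vanish as $N\to\infty$. Lemma~\ref{l:macro}(a), with the Lipschitz function $F(x,y)=u_\eta(x-y)$, gives
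\[
\Sigma_\eta(X_t)-\Sigma_\eta(X_0)-\int_0^t\av{h^\eta b}\,ds\longrightarrow\frac12\int_0^t\!\int(u_\eta*\rho_s)\,\cH\rho_s\,\rho_s\,dx\,ds
\]
in probability, uniformly in $t\le T$. The right-hand side tends uniformly to $2D(t)$ as $\eta\downarrow0$. By symmetrization and \eqref{eq:monotone},
\[
|\av{(h-h^\eta)b}|\le C\eta\av{n^\eta}\le C\eta\av n\qquad(\eta\ge1/N).
\]
Comparing with \eqref{eq:Psi} and using \ref{I2}, we conclude that
\[
\sup_{t\le T}\bigl|\Psi_t-D(t)+\tfrac14\Lambda_\eta(X_t)\bigr|\quad\text{is negligible.}
\]
Since $\Lambda_\eta\ge0$, this gives $\sup_{t\le T}(\Psi_t-D(t))^+\to0$ in probability. By Lemma~\ref{l:critical}, it also gives $\int_0^T|\Psi_t-D(t)|\,dt\to0$ in probability. These two facts imply that $\sup_{t\le T}\Psi_t\to D$ in probability.

Thus, for each $\delta\in(0,D)$, with probability tending to one,
\[
\mathsf T_{D-\delta}\le[\Psi]_T\le\mathsf T_{D+\delta}.
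\]
The map $y\mapsto\mathsf T_y$ is almost surely continuous at the fixed level $D$, and the law of $\mathsf W$ does not depend on $N$. Hence $[\Psi]_T-\mathsf T_D\to0$ and $\Psi_T\to D$ in probability. As $\mathsf T_D$ has the law of $D^2/\xi^2$,
\[
N^2(\hb-1)=\frac{\Psi_T}{[\Psi]_T}\Longrightarrow\frac{\xi^2}D .
\]

Finally, for $v>0$, \eqref{eq:girsanov} gives
\[
\frac{dP^N_{1+v/N^2}}{dP_1^N}=\exp\Bigl(v\Psi_T-\frac{v^2}2[\Psi]_T\Bigr)\Longrightarrow\exp\Bigl(vD-\frac{v^2}2\mathsf T_D\Bigr).
\]
The limit is strictly positive. It has mean one, because $\EE\,e^{-v^2\mathsf T_D/2}=e^{-vD}$. Le Cam's first lemma gives mutual contiguity. An estimator with $N^2(\widetilde\beta_N-1)\to0$ in probability under $P_1^N$ therefore has the same property under $P^N_{1+v/N^2}$, where its rescaled error tends to $-v\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS} C.~Amorino, J.~Ma{\l}ecki and R.~Shevchenko, \emph{Drift parameter estimation for interacting particle systems with singular repulsion}, arXiv:2610.20090 (2026).

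\bibitem{BK} M.~Ben Alaya and A.~Kebaier, \emph{Parameter estimation for the square-root diffusions: ergodic and nonergodic cases}, Stoch. Models 28 (2012), 609--634.

\bibitem{BS} P.~Biane and R.~Speicher, \emph{Free diffusions, free entropy and free Fisher information}, Ann. Inst. H. Poincar\'e Probab. Statist. 37 (2001), 581--606.

\bibitem{CL} E.~C\'epa and D.~L\'epingle, \emph{Diffusing particles with electrostatic repulsion}, Probab. Theory Related Fields 107 (1997), 429--449.

\bibitem{DH} L.~Della Maestra and M.~Hoffmann, \emph{The LAN property for McKean--Vlasov models in a mean-field regime}, Stochastic Process. Appl. 155 (2023), 109--146.

\bibitem{Dem} N.~Demni, \emph{Radial Dunkl processes: existence, uniqueness and hitting time}, C. R. Math. Acad. Sci. Paris 347 (2009), 1125--1128.

\bibitem{Dys} F.~J.~Dyson, \emph{A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. 3 (1962), 1191--1198.

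\bibitem{GLM} A.~Guillin, P.~Le Bris and P.~Monmarch\'e, \emph{On systems of particles in singular repulsive interaction in dimension one: log and Riesz gas}, J. \'Ec. polytech. Math. 10 (2023), 867--916; arXiv:2204.10653.

\bibitem{Haj} J.~H\'ajek, \emph{Local asymptotic minimax and admissibility in estimation}, Proc. Sixth Berkeley Symp. Math. Statist. Probab., Vol.~I (1972), 175--194.

\bibitem{Kar} R.~L.~Karandikar, \emph{On pathwise stochastic integration}, Stochastic Process. Appl. 57 (1995), 11--18.

\bibitem{Kas} R.~A.~Kasonga, \emph{Maximum likelihood theory for large interacting systems}, SIAM J. Appl. Math. 50 (1990), 865--875.

\bibitem{Mal} J.~Ma{\l}ecki, \emph{Generalized Bessel--Dunkl diffusions}, arXiv:2605.23529 (2026).

\bibitem{Ove} L.~Overbeck, \emph{Estimation for continuous branching processes}, Scand. J. Statist. 25 (1998), 111--126.

\bibitem{RS} L.~C.~G.~Rogers and Z.~Shi, \emph{Interacting Brownian particles and the Wigner law}, Probab. Theory Related Fields 95 (1993), 555--570.

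\bibitem{Ste} E.~M.~Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem{Voi} D.~Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory, I}, Comm. Math. Phys. 155 (1993), 71--92.

\end{thebibliography}

\end{document}
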